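# Counting Parametric Global Minimum Cuts by Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karger proved that an $n$-vertex graph with $k$ nonnegative edge cost criteria has $O(n^{k+1})$ cuts that become minimum, with positive cost, under some nonnegative combination of the criteria. His proof interleaves $k$ runs of the randomized Contraction Algorithm. We give a short, deterministic, self-contained proof. The cut values under any one criterion occupy only $O(n)$ scales, and the parametric minimum cuts that share their scales under $k-1$ criteria are all nearly minimum for a single cost function. One further lemma makes the constant independent of $k$, as Karger's is. Under the same assumptions, the method improves the bound to $O(n^k)$ for every fixed $k\ge2$, which is tight for two criteria.

**Keywords:** Minimum cuts, Parametric optimization, Counting, Rounding

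## 1. INTRODUCTION

In 2016, Karger [Kar16] bounded the number of *parametric* minimum cuts of an undirected graph. Here each edge has $k$ costs $c_1(e),\dots,c_k(e)$, and a parameter vector $\mu$ combines them into $c_\mu(e)=\sum_i\mu_ic_i(e)$. The question is how many cuts take a turn at being minimum as $\mu$ varies. Karger assumes that all $c_i(e)$ and $\mu_i$ are nonnegative, and considers those $\mu$ for which the edges of positive combined cost connect the graph. We keep these assumptions throughout.

Mulmuley [Mul99] had given a polynomial bound for two criteria. Aissi et al. [AMMQ15] had obtained $\tilde O(m^kn^2)$ for fixed $k$ on graphs with $n$ vertices and $m$ edges, requiring only the combined costs to be nonnegative. Karger's bound is $O(n^{k+1})$. It is the bound quoted in recent work [CXZ26], and we know of no earlier improvement or simpler proof.

### 1.1 Results

We give a simpler proof of Karger's bound, for arbitrary nonnegative real costs. For fixed $k$ the whole proof is in Sections 2.1–2.3, and it depends on no outside result. Section 2.4 shows that the constant in $O(n^{k+1})$ can be taken independent of $k$.

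The remaining sections are not needed for that proof. Section 3 refines the count to $O(n^k)$ for fixed $k\ge 2$. In particular, the worst case for two nonnegative criteria is $\Theta(n^2)$, as it is for one. Section 4 treats approximately minimum cuts. Our results concern counting only; we do not revisit Karger's enumeration algorithms.

### 1.2 Method

Karger starts from the probability that a minimum cut survives the Contraction Algorithm [KS96]. He decomposes the algorithm's random edge order into $k$ independent orders and an interleaving, shows that the interleavings have few distinct outcomes, and extends the argument from unit to real costs.

We need no random process. We group cuts by their rounded costs under the first $k-1$ criteria. A comparison with one member of a group shows that the whole group consists of near-minimum cuts of one weighted graph, so it has at most $\binom n2$ members. There are $O(n^{k-1})$ groups, because a sequence of cuts whose positive costs keep doubling has fewer than $n$ terms.

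Reducing multicriteria questions to near-minimum cuts is an established idea [Mul99, AZ06, AMMQ15]. The closest precedent is Karger's own deterministic argument [Kar16, Section 8.2]. It divides *parameter* space into boxes using maximum spanning trees, and gives the weaker count $n^{k+2+o(1)}$ for fixed $k$. Cong, Xu and Zhao [CXZ26] also round parameters, with a bound that depends on the spread of the costs. We round *cut values* instead, on the geometric grid that Papadimitriou and Yannakakis [PY00] use for approximate Pareto sets. Our observation is that cuts occupy few enough cells of this grid to give Karger's bound, whatever the spread.

## 2. THE ANALYSIS

Let $G=(V,E)$ have $n\ge2$ vertices, and fix a root vertex. We identify a cut with its side $S\ne\emptyset$ that avoids the root, and write $c(S)$ for the total $c$-cost of the edges crossing it. Borrowing Karger's word, we call $S$ *minimish* if, for some $\mu\ge0$, it is a minimum cut under $c_\mu$ and $c_\mu(S)>0$. Such a $\mu$ is a *witness* for $S$. The condition $c_\mu(S)>0$ is exactly the connectivity assumption above.

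**Theorem 2.1** (Karger). *A graph with $n$ vertices and $k$ nonnegative criteria has $O(n^{k+1})$ minimish cuts. The implied constant is absolute.*

### 2.1 Near-Minimum Cuts

We begin with a one-criterion bound of Nagamochi, Nishimura and Ibaraki [NNI97]. To keep the argument self-contained we include a proof, assembled from known parts. These are a three-cut inequality (see Benczúr [Ben95]) and the Sauer–Shelah lemma [Sau72, She72] in Pajor's form [Paj85]. The forbidden pattern is the one that defines the weakly compatible splits of Bandelt and Dress [BD92].

**Lemma 2.2.** *If the minimum cut under a nonnegative cost $c$ has value $\lambda>0$, then at most $\binom n2$ cuts cost less than $\frac43\lambda$.*

*Proof.* A set family *shatters* $A$ if every subset of $A$ is the intersection of $A$ with some member. Every family shatters at least as many sets as it has members. This is clear for one member. Otherwise, split the family according to an element $x$ lying in some members but not all, and apply induction. Neither part shatters a set containing $x$, and if both parts shatter $A$, then the whole family shatters both $A$ and $A\cup\{x\}$.

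Take the family of cuts of cost less than $\frac43\lambda$, together with $\emptyset$. There are $1+\binom n2$ sets of at most two non-root vertices, so it suffices to show that no triple $\{x,y,z\}$ is shattered.

If one is, choose members $X,Y,Z$ meeting it in $\{y,z\}$, $\{x,z\}$, $\{x,y\}$. Label each vertex by three bits recording its membership in $X,Y,Z$. The four classes labeled $000,011,101,110$ contain the root, $x$, $y$, $z$ respectively, so the edges leaving each class cost at least $\lambda$. An edge leaving just one of these classes crosses at least one of $X,Y,Z$. An edge joining two of them crosses two. Hence $4\lambda\le c(X)+c(Y)+c(Z)<4\lambda$, a contradiction. $\square$

### 2.2 Grouping by Rounded Cost

Let $\hat c_i(S)$ be the number $c_i(S)$ rounded up to an integer power of $\frac43$, with zero left unchanged. The *signature* of $S$ is
$$\big(\hat c_1(S),\dots,\hat c_{k-1}(S)\big).$$

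**Lemma 2.3.** *At most $\binom n2$ minimish cuts share a signature.*

*Proof.* Among these cuts choose $T$ with the largest $c_k(T)$, and let $\mu$ be its witness. Every cut $S$ in the group has $c_i(S)\le\hat c_i(T)$ for all $i\le k$. Therefore
$$c_\mu(S)\ \le\ \sum_i\mu_i\hat c_i(T)\ <\ \tfrac43\,c_\mu(T).\tag{1}$$
Since $T$ is a minimum cut under $c_\mu$, Lemma 2.2 applies. $\square$

### 2.3 Bounding the Number of Signatures

Call a list of cuts *fresh* if each is crossed by a *new* edge, one that crosses no earlier cut. A cut certainly has a new edge if, under some nonnegative cost, it costs more than all its predecessors together. (Bounds on such fast-growing sequences are also a familiar tool in analyses of the discrete Newton method; see [GGJ17].)

**Lemma 2.4.** *A fresh list has fewer than $n$ cuts. Consequently each $\hat c_i$ takes fewer than $4n$ values.*

*Proof.* Delete the crossing edges of the listed cuts, one cut at a time. Each step disconnects the endpoints of a new edge, and so increases the number of components. This can happen at most $n-1$ times.

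Now sort the positive values of $\hat c_i$ in increasing order, and choose cuts attaining the first, fifth, ninth, and so on. The $c_i$-cost of each chosen cut is more than $(4/3)^3>2$ times that of the one before, so the list is fresh. Thus there are at most $4(n-1)$ positive values. $\square$

There are therefore at most $(4n)^{k-1}$ signatures, and at most
$$(4n)^{k-1}\binom n2$$
minimish cuts. This proves Theorem 2.1 for every fixed $k$.

### 2.4 The Case of Unbounded $k$

To remove the factor $4^{k-1}$, we let all the criteria share one fresh list.

**Lemma 2.5.** *For $n\ge100$ and every $k$, there are at most $3^{12}n^{k-1}$ signatures.*

*Proof.* Assume $r=k-1\ge1$, and put $L=\lceil\log_{4/3}(4n)\rceil$. Fix the signature $t$ of some cut. Let $s_i$ be the number of values exceeding $t_i$ that $\hat c_i$ takes on cuts whose signatures begin with $t_1,\dots,t_{i-1}$. The sequence $s_1,\dots,s_r$ determines $t$, one coordinate at a time. We claim that $\sum_i s_i\le4n+rL$.

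Of the $s_i$ values just counted, skip the $L$ smallest and keep the first, fifth, ninth, and so on of any that remain. For each kept value choose a cut attaining it whose signature begins with $t_1,\dots,t_{i-1}$. This gives *batch $i$*: at least $(s_i-L)/4$ cuts, each of $c_i$-cost more than $4nt_i$. List the batches in the order $r,r-1,\dots,1$, sorting batch $i$ by increasing $c_i$.

Let $X$ be among the first $n$ cuts listed, say in batch $i$. Its predecessors from other batches each have $c_i$-cost at most $t_i$, for a total of less than $\frac14c_i(X)$. Those from its own batch have total $c_i$-cost less than $c_i(X)\sum_{j\ge1}(3/4)^{3j}<\frac34c_i(X)$. So $X$ has a new edge. By Lemma 2.4 the list cannot reach length $n$, which proves the claim.

Since $3(L+1)\le n$ for $n\ge100$, the number of possible sequences is at most
$$\binom{4n+rL+r}{r}\le\Big(\frac{12n}{r}+3(L+1)\Big)^r\le n^r\Big(1+\frac{12}r\Big)^r\le3^{12}n^r.\qquad\square$$

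A graph with $n<100$ has only a bounded number of cuts. So Lemmas 2.3 and 2.5 give Theorem 2.1 with an absolute constant.

## 3. A SHARPER BOUND

We have allowed every group $\binom n2$ cuts, but on average a group can be confined to a much smaller graph. Exploiting this saves a factor of $n$ for fixed $k$.

**Theorem 3.1.** *A graph with $n$ vertices and $k\ge2$ nonnegative criteria has at most $\frac k3(4n)^k$ minimish cuts.*

For $k=2$ this is tight up to a constant factor, since the unit-cost cycle already has $\binom n2$ minimum cuts.

Discard any loops, and let $\kappa_i(e)$ be the least $c_i$-cost of a cut crossed by $e$. Define
$$\varphi_i(x)=\frac1x\sum_{e:\ \kappa_i(e)\le x}c_i(e)\quad(x>0),\qquad\varphi_i(0)=0.$$
The edges with $\kappa_i(e)\le x$ then have total $c_i$-cost $x\varphi_i(x)$. This holds for $x=0$ too, because $c_i(e)\le\kappa_i(e)$.

We need a weighted form of Lemma 2.4. The first step of its proof is essentially the edge-strength inequality of Benczúr and Karger [BK15].

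**Lemma 3.2.** *The sum of $\varphi_i(x)$ over all integer powers $x$ of $\frac43$ is less than $4n$.*

*Proof.* Consider only edges with $c_i(e)>0$. We first show that $\sum_e c_i(e)/\kappa_i(e)<n$. Build a list of cuts as follows. While some edge crosses no listed cut, take such an edge $e$ with least $\kappa_i(e)$, and append a cut of cost $\kappa_i(e)$ that it crosses. The new edges $f$ of this cut have $\kappa_i(f)\ge\kappa_i(e)$ and total cost at most $\kappa_i(e)$, so they contribute at most $1$ to the sum. The list is fresh, so the sum is less than $n$.

Summing a geometric series now gives
$$\sum_x\varphi_i(x)=\sum_ec_i(e)\sum_{x\ge\kappa_i(e)}\frac1x\le4\sum_e\frac{c_i(e)}{\kappa_i(e)}<4n.\qquad\square$$

*Proof of Theorem 3.1.* Consider the vectors $(\hat c_1(T),\dots,\hat c_k(T))$ of the minimish cuts $T$, and let $M$ be the set of those that are maximal in the coordinatewise order. For $t\in M$, let $F_t$ be the set of cuts $S$ with $c_i(S)\le t_i$ for all $i$. Every minimish cut lies in some $F_t$.

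Fix $t\in M$. Let it come from a minimish cut $T$ with witness $\mu$, and put $\lambda=c_\mu(T)$. As in (1), every $S\in F_t$ has $c_\mu(S)\le\sum_i\mu_it_i<\frac43\lambda$.

Contract all edges that cross no cut of $F_t$, obtaining a graph $H$ on $h$ vertices. The cuts of $F_t$, including $T$, survive with their costs. Hence $H$ has minimum cut $\lambda$ under $c_\mu$, and Lemma 2.2 gives $|F_t|\le\binom h2\le nh/2$.

Every vertex of $H$ has $c_\mu$-degree at least $\lambda$. Every edge $e$ of $H$ crosses a cut of $F_t$, and so has $\kappa_i(e)\le t_i$ for all $i$. Summing degrees,
$$\frac{h\lambda}2\ \le\ \sum_i\mu_it_i\,\varphi_i(t_i)\ \le\ \frac43\lambda\sum_i\varphi_i(t_i).$$
It follows that
$$|F_t|\le\frac{4n}3\sum_i\varphi_i(t_i).\tag{2}$$

By maximality, a vector of $M$ is determined by any $k-1$ of its coordinates. So for given $i$ and $x$, Lemma 2.4 shows that at most $(4n)^{k-2}$ vectors of $M$ have $t_i=x$. Summing (2) and applying Lemma 3.2, we get
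$$\sum_{t\in M}|F_t|\ \le\ \frac{4n}3\cdot k\cdot(4n)^{k-2}\cdot4n\ =\ \frac k3(4n)^k.\qquad\square$$

## 4. A PROBLEM GENERALIZATION

The comparison in Lemma 2.3 also works when $T$ is only approximately minimum. We combine it with the following result [Kar00]: for fixed $\beta\ge1$, a graph with nonnegative costs and minimum cut $\lambda>0$ has $O(n^{\lfloor2\beta\rfloor})$ cuts of cost at most $\beta\lambda$.

**Corollary 4.1.** *Fix $k$ and $\alpha\ge1$. With $k$ nonnegative criteria, there are $O(n^{k-1+\lfloor2\alpha\rfloor})$ cuts that cost at most $\alpha$ times the minimum for some $\mu\ge0$ at which the minimum is positive.*

*Proof.* Choose $\rho>1$ with $\lfloor2\alpha\rho\rfloor=\lfloor2\alpha\rfloor$, and round to powers of $\rho$ in place of $\frac43$. In Lemma 2.4 take every $q$th value, where $\rho^{q-1}\ge2$. This gives $O(n^{k-1})$ signatures.

Among the cuts being counted that share a signature, choose $T$ with the largest $c_k(T)$, and choose $\mu$ for $T$ as in the statement. Under $c_\mu$, every cut in the group costs at most $\rho\,c_\mu(T)$, which is at most $\alpha\rho$ times the minimum. So the group has $O(n^{\lfloor2\alpha\rfloor})$ members. $\square$

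The corresponding exponent in [Kar16, Corollary 4.2] is $k-1+2\alpha$.

## 5. DISCUSSION AND OPEN PROBLEMS

Interleaving retains some advantages. Its explicit bound $\binom{n+k-1}{k-1}\binom n2$ has a better constant than those of Section 2, and it beats Theorem 3.1 when $k$ grows quickly enough with $n$. It also transfers directly to other problems solved by random contraction, whereas rounding needs a count of near-optimal solutions for each problem.

For fixed $k\ge3$ we do not know the right exponent. Karger's construction gives $\Omega(n^{\lfloor k/2\rfloor})$ minimish cuts, against the $O(n^k)$ of Theorem 3.1. We also leave open the setting of Aissi et al., in which individual criteria or parameters may be negative. Both inequality (1) and the doubling argument of Lemma 2.4 rely on nonnegativity.
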